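\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ep}{\varepsilon}
\newcommand{\Vall}{V^{\rm all}}

\title{Open Auctions with Spiteful Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic auctions with public bids, in which a spiteful agent hurts a rival whenever the bidding history lets her do so at no risk. An auction is \emph{open} if each bid reveals a convex set of valuations, as a demand report does, and simultaneous bids are chosen from boundedly many options. We ask when individually rational open auctions can be efficient, ex-post incentive compatible and spite-free, to any desired accuracy. For monotone valuations in which no bundle is worth more than its size, this is possible if and only if there are just two agents or just one item. For $K$ identical items with marginal values in $[0,1]$ and more than $K$ agents, it is possible for submodular valuations and for no larger convex domain. The sealed-bid Vickrey auction is spite-free on the first of these domains, so efficiency, openness and spite-freeness form a trilemma.
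\end{abstract}

\section{Introduction}

In the Swiss spectrum auction of 2012, Sunrise left with a worse bundle than Swisscom and a bill that was about a third higher. Aradhye, Lagziel and Solan \cite{ALS} report this episode, along with related ones in Austria and Israel, as evidence of spiteful bidding. They also explain how the combinatorial clock auction invites it. The early rounds may tell a bidder so much that she can place bids which are certain not to change what she wins, and which raise what the others pay. A regulator would like to know whether this is a flaw of one format, or the price of running an efficient auction in the open.

The agents in \cite{ALS} care first about their own payoff, and then about lowering the payoffs of others. For a single item, the only individually rational mechanisms that withstand them are sequences of take-it-or-leave-it offers. That conclusion concerns agents who know all valuations, and so it cannot separate one efficient format from another. Yet formats differ. In an English auction a loser can also raise the winner's price, but only by making a bid that might win.

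We keep the lexicographic preferences of \cite{ALS}, and let an agent know only her own valuation and the public bids. An incentive compatible auction is \emph{spite-free} if every strategy that may hurt a rival may also hurt the agent who uses it. We consider all deterministic \emph{open} auctions. In these, each bid reveals a convex set of valuations, and agents who bid simultaneously choose from boundedly many options. Prices may rise or fall, may be personal and non-linear, and need not coincide with the final payments. A domain of valuations is \emph{solvable} if individually rational open auctions can be made efficient, ex-post incentive compatible and spite-free on it, up to an arbitrarily small error.

Our main result concerns the domain of all monotone valuations in which no bundle is worth more than its size. It is solvable if and only if there are two agents or one item. In every other case, each sufficiently accurate open auction has a history at which some agent can hurt a rival while being sure of her own bundle. The harm does not vanish with the bid increment. The sealed-bid Vickrey auction has no such history. A designer can therefore have any two of efficiency, openness and spite-freeness, but not all three.

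Our second characterization locates the boundary for $K$ identical items with marginal values in $[0,1]$. For submodular valuations, a version of Ausubel's clinching auction is exactly incentive compatible, exactly spite-free, and as efficient as we wish. If there are more than $K$ agents, then no larger convex domain is solvable, even if just one agent may have a slight complementarity.

For intuition, let two local bidders value one licence each, at $x$ and $y$, and let a global bidder value the pair at $g$, where $\max\{x,y\}<g<x+y$. Efficiency and incentive compatibility force the locals to win and to pay $g-y$ and $g-x$. Rough information settles who wins, whereas the prices require all three numbers. One therefore expects a moment at which the winners are known and the prices are not. The difficulty is that a rich domain helps the designer: she can keep other outcomes possible until the very end, as a threat against false bids. So an impossibility on a small domain does not pass to a larger one. We show that the valuations which sustain such a threat give their own holders a riskless way to be spiteful.

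Finally, we measure the loss of welfare against agents who know everything except the size of the victim's profit. With $K$ local bidders and one global bidder, finite sequential auctions that withstand such agents can guarantee a $1/K$ share of the optimal welfare, and no larger share.

\subsection{Related work}

The closest work is \cite{ALS}, which also shows that certain sequential posted-price mechanisms are spite-free for identical items and submodular valuations. Paes Leme, Schneider and Zhang \cite{PSZ} reach a similar single-item characterization from robustness to arbitrary secondary goals. Both papers study direct mechanisms and fully informed agents. Fiat et al.\ \cite{FKKV} use randomization to resist small amounts of spite.

A second strand examines the combinatorial clock auction. Levin and Skrzypacz \cite{LS} show that it asks bidders for decisions that cannot affect their own outcome, and suggest that this points to a difficulty with dynamic Vickrey auctions. Janssen and Karamychev \cite{JKar} and Janssen and Kasberger \cite{JKas} add a lexicographic wish to raise rivals' costs; the latter find that efficient equilibria limit price discovery. These papers analyze one format, which ends with a sealed round. Formats without such a round are also in use \cite{KT}. Our results concern all open formats, and we know of no earlier impossibility of this kind for riskless spite.

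A third strand asks whether ascending auctions can reach the Vickrey outcome at all. There are limits when prices are linear or agents are not substitutes \cite{GS,dVSV}, but Mishra and Parkes \cite{MP} reach it for general valuations by giving discounts from the final prices. Our impossibility allows such discounts. The auctions in our positive results are variants of known ones, due to Ausubel and Milgrom \cite{AM} and Ausubel \cite{Aus}, with personal clocks in the spirit of Milgrom and Segal \cite{MS}. What we add is the bound on spite. The observation that Vickrey prices can force winners to disclose their values is related to the study of winner privacy in \cite{MS}.

Lastly, Akbarpour and Li \cite{AL} obtain a trilemma for extensive-form auctions from deviations that are safe for the seller, and Komo, Kominers and Roughgarden \cite{KKR} study shill bids in a similar framework. We borrow their way of posing the design problem.

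\subsection{The structure of the paper}

Section~\ref{sec:model} defines open auctions and riskless spite. Section~\ref{sec:main} states the two characterizations and the trilemma. Section~\ref{sec:ext} treats better informed agents and lists open problems. The proofs of the theorems are in the appendices.

\section{The Model}\label{sec:model}

A set $S$ of $K$ items is sold to $n\ge2$ agents. A \emph{valuation} is a monotone function $v_i:2^S\to\mathbb R$ with $0\le v_i(T)\le|T|$ for every bundle $T$. Let $\Vall$ be the set of all valuations. A \emph{domain} is a product $V=V_1\times\dots\times V_n$ with $V_i\subseteq\Vall$. An \emph{allocation} gives the agents disjoint bundles and may leave items unsold. Its \emph{welfare} is the sum of the agents' values. An agent's payoff is her value minus her payment.

Write $W(v)$ for the maximal welfare at the profile $v$, and $W(v_{-j})$ for the maximal welfare without agent $j$. Her \emph{Vickrey payoff} is
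\[ M_j(v)=W(v)-W(v_{-j}). \]

An \emph{auction} is a game tree with observed actions in which every play is finite. Each node carries a \emph{box} $R=R_1\times\dots\times R_n$, the set of profiles consistent with the bids so far. The root carries $V$. At a non-terminal node, each $R_i$ is partitioned into non-empty \emph{cells}, each of which is the intersection of $V_i$ with a convex set. The agents simultaneously choose one cell each, and the product of these cells is the next box. This is a \emph{round}, and an agent \emph{moves} in it if she has more than one cell. A terminal node specifies an allocation and non-negative payments. An agent is \emph{truthful} if she always chooses the cell containing her valuation.

Cells are convex, for example, when an agent reports her value for a bundle, or names her favorite bundle at given bundle prices, breaking ties by a fixed order.

Fix an integer $r\ge1$ for the rest of the paper.

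\begin{definition}
An auction is \emph{open} if, in each round, either only one agent moves or every agent has at most $r$ cells.
\end{definition}

With $r=2^K$ this allows all agents to name a bundle in every round, as in a clock auction. An agent who moves alone may have infinitely many cells. What is excluded is a sealed round in which several agents submit arbitrarily precise bids.

\subsection{Simple properties of auctions}

Let $u_j(v)$ be the payoff of agent $j$ when everyone is truthful. A \emph{deviation} consists of an agent $i$, a valuation $v_i$, and a strategy $\sigma$ that picks one of her cells at each node. Let $u_j(\sigma;v)$ be the payoff of $j$ when $i$ follows $\sigma$ and the others are truthful. This play ends at a box whose other coordinates contain $v_{-i}$. Its outcome is therefore the truthful outcome at $(v_i',v_{-i})$ for some $v_i'\in V_i$.

An auction is \emph{individually rational} (IR) if $u_i(v)\ge0$ for all $i$ and $v$. It is \emph{$\delta$-efficient} if truthful play yields welfare at least $W(v)-\delta$ at every $v$. It is \emph{$\ep$-incentive compatible} ($\ep$-IC) if $u_i(\sigma;v)\le u_i(v)+\ep$ for all $i$, $\sigma$ and $v$.

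These properties nearly determine the payoffs. The next lemma is an approximate form of Holmstr\"om's theorem \cite{Hol}, and is proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:vickrey}
Let each $V_i$ be convex and contain the zero valuation, and let $0<\delta\le1$. If an auction is IR, $\delta$-efficient and $\delta$-IC, then for all $j$ and $v$,
\[ |u_j(v)-M_j(v)|\le\eta,\qquad\text{where }\eta:=(K+4)\sqrt\delta . \]
\end{lemma}

\subsection{A notion of riskless spite}\label{sec:spite}

The \emph{risk} and the \emph{damage} of a deviation $(i,v_i,\sigma)$ are
\[
\text{risk}=\sup_{v_{-i}}\,[u_i(v)-u_i(\sigma;v)],\qquad
\text{damage}=\sup_{v_{-i},\,j\ne i}\,[u_j(v)-u_j(\sigma;v)].
\]
A strategy may stay truthful until a particular node is reached. The deviator can thus use all that the auction has revealed.

\begin{definition}
An auction is \emph{$(\ep,\delta)$-spite-free} if it is $\ep$-IC and every deviation with risk at most $\ep$ has damage at most $\delta$. It is \emph{spite-free} if it is $(0,0)$-spite-free. A domain is \emph{solvable} if for every $\delta>0$ there are $\ep\in[0,\delta]$ and an open auction that is IR, $\delta$-efficient and $(\ep,\delta)$-spite-free.
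\end{definition}

Here $\ep$ is an amount of money that agents ignore, whether it is a gain or a loss. If risk and damage were evaluated at a single known $v_{-i}$, then $(0,0)$-spite-freeness would be the extreme spite-freeness (ESIC) of \cite{ALS}. Our requirement is weaker than ESIC.

Say that $V_i$ is \emph{closed under truncation} if $(v_i-\pi)_+\in V_i$ whenever $v_i\in V_i$ and $\pi\ge0$. The set $\Vall$ has this property. On such domains the sealed-bid Vickrey auction is spite-free. Indeed, suppose a false report of $i$ lowers the payoff of $j$ from $M_j(v)$ to $\pi'$, and let $\pi'<\pi<M_j(v)$. If $j$ has the valuation $(v_j-\pi)_+$ instead, the false report leaves her with nothing of value. True welfare then falls by at least $M_j(v)-\pi>0$, and under Vickrey payments $i$ bears this loss.

\section{Characterizing solvable domains}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
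The domain $(\Vall)^n$ is solvable if and only if $n=2$ or $K=1$.

More precisely, let $n\ge3$, $K\ge2$, $\delta_0=(400nr(K+4))^{-2}$ and $0\le\ep\le\delta_0$. Every open auction on this domain that is IR, $\delta_0$-efficient and $\ep$-IC has a deviation that never changes the deviator's bundle, has risk at most $\ep$, and has damage at least $1/(12nr)$.
\end{theorem}

The impossibility is proved in Appendix~\ref{app:main}. We also show there that if all bids are demand reports, then the deviation can be chosen to help no rival, up to the error in Lemma~\ref{lem:vickrey}. The positive part follows from the next theorem, which is proved in Appendix~\ref{app:ascending}. Say that \emph{agents are substitutes} on $V$ if
\begin{equation}\label{eq:subs}
W(v)+W(v_{-jk})\le W(v_{-j})+W(v_{-k})\qquad\text{for all }v\in V\text{ and }j\ne k .
\end{equation}

\begin{theorem}\label{thm:ascending}
Suppose that each $V_i$ is closed under truncation and that agents are substitutes. For every $\ep>0$ there is an auction with one mover per round that is IR, $\ep$-efficient and $\ep$-IC, and in which every deviation satisfies
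\[ \text{\rm damage}\le\text{\rm risk}+2\ep . \]
In particular, the domain is solvable.
\end{theorem}

In this auction, an agent who wants to take a dollar from a rival must put about a dollar of her own at stake. Condition \eqref{eq:subs} is immediate when $n=2$ or $K=1$. It also holds for any number of unit-demand agents \cite{Sha}, so the unit-demand domain is solvable too.

\begin{corollary}\label{cor:trilemma}
Let $n\ge3$ and $K\ge2$. An IR and $0$-IC auction on $(\Vall)^n$ can have any two of the properties $0$-efficient, open and spite-free, but not all three.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} excludes all three. The sealed-bid Vickrey auction is efficient and spite-free. If its reports are made aloud, one after another, it is efficient and open. Offering $S$ to the agents in turn at a fixed price, which they accept when indifferent, is open and spite-free \cite{ALS}.
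\end{proof}

\subsection{Homogeneous items}

Suppose now that the items are identical. A valuation is a function $v_i$ on $\{0,\dots,K\}$ with $v_i(0)=0$ and marginal values $v_i(\ell)-v_i(\ell-1)\in[0,1]$. It is \emph{submodular} if its marginal values are non-increasing.

\begin{theorem}\label{thm:homogeneous}
Let $n\ge K+1$, and let each $V_i$ be a convex set of such valuations that contains all the submodular ones. The domain is solvable if and only if every $V_i$ contains only submodular valuations. More precisely:
\begin{enumerate}
\item On the submodular domain, for every $n\ge2$ and $\delta>0$, some auction with one mover per round is IR, $\delta$-efficient and spite-free.
\item If some $V_i$ contains a valuation that is not submodular, then there are $c,\delta>0$ with the following property. Every open auction that is IR, $\delta$-efficient and $\ep$-IC, where $\ep\le\delta$, has a deviation with risk at most $\ep$ and damage at least $c$.
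\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:homogeneous}. For Part~2 we locate the smallest quantity at which any valuation in the domain displays a complementarity. We then build a profile around which a rough knowledge of the prices already determines the allocation.

\section{Extensions and open problems}\label{sec:ext}

\subsection{Efficiency against better informed agents}

Theorem~\ref{thm:main} shows that spite-free open auctions must give up some welfare. We can determine how much for agents whose information lies between that of our model and that of \cite{ALS}.

Let there be $K\ge2$ local agents, each of whom wants a different item, and one global agent, who wants only $S$. Each has a private value in $[0,1]$ for what she wants. An \emph{insider} $i$ knows all values except that of her victim $j$, and knows that $j$ profits under truthful play. An auction is \emph{spite-free against insiders} if it is $0$-IC and the following holds for all $i\ne j$ and $v_{-j}$. Every strategy of $i$ that lowers $u_j$ at some $v_j$ also lowers $u_i$ at some $v_j'$ with $u_j(v_j',v_{-j})>0$. The argument in Section~\ref{sec:spite} shows that the sealed-bid Vickrey auction has this property.

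\begin{theorem}\label{thm:insider}
In this market, consider IR auctions with finitely many nodes and one mover per round that are spite-free against insiders. For every $\delta>0$, one of them always yields welfare at least $W(v)/K-\delta$. For every $\alpha\in(1/K,1]$ there is $\delta>0$ such that none of them always yields $\alpha W(v)-\delta$, even if cells need not be convex.
\end{theorem}

The proof is in Appendix~\ref{app:insider}. The optimal share is attained by selling all the items as one lot in an English auction.

\subsection{Summary}

When spiteful agents know only what the auction tells them, ascending auctions protect the winners and are almost efficient for two agents, for unit demand, and for identical items with submodular valuations. On the domains with complementarities in Theorems~\ref{thm:main} and~\ref{thm:homogeneous}, no open format does both.

The main open case is that of gross substitutes for heterogeneous items. Agents are then substitutes, but the domain is not closed under truncation. Our impossibility results also leave out randomized auctions, private feedback, and formats that combine open rounds with a sealed one. Finally, the proof of Theorem~\ref{thm:main} uses the bound $v_i(T)\le|T|$, and we do not know whether it can be removed.

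\appendix

\section{Safe segments and the impossibility in Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:vickrey}}

Let $N=\lceil\delta^{-1/2}\rceil$. For $t=0,\dots,N$, consider the profile $(\frac tNv_j,v_{-j})$. Let $U_t$ be the payoff of $j$ there, $W_t$ the maximal welfare, and $T_t$ the bundle of $j$. Put $g_t=v_j(T_t)/N\in[0,K/N]$. Adjacent valuations of $j$ can imitate each other, so $\delta$-IC gives
\[ g_t-\delta\le U_{t+1}-U_t\le g_{t+1}+\delta . \]
Evaluating each of the two chosen allocations at the other profile, $\delta$-efficiency gives the same bounds for $W_{t+1}-W_t$. The two increments thus differ by at most $g_{t+1}-g_t+2\delta$. We have $U_0=0$, by IR and non-negative payments, and $W_0=W(v_{-j})$. Summing over $t$ yields $|u_j(v)-M_j(v)|\le K/N+2N\delta\le\eta$. \qed

\subsection{Safe segments}

Split each round into $n$ steps by revealing the agents' choices one at a time, and call the resulting boxes \emph{stages}. Every node is a stage. The stages on the truthful play at a profile $v$ form a finite decreasing sequence, the \emph{path} of $v$. Consecutive stages differ in at most one coordinate.

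A segment $[y,z]\subseteq R_k$ is \emph{safe} at the stage $R$ if agent $k$ gets the same bundle at all profiles in $[y,z]\times R_{-k}$. It has \emph{harm at least $c$} if $M_j(y,w_{-k})-M_j(z,w_{-k})\ge c$ for some $j\ne k$ and $w_{-k}\in R_{-k}$.

\begin{lemma}\label{lem:safe}
Let an open $\ep$-IC auction satisfy the assumptions of Lemma~\ref{lem:vickrey}. If some safe segment has harm at least $c>0$, then some deviation never changes the deviator's bundle, has risk at most $\ep$, and has damage at least $c/r-3\eta$.
\end{lemma}

\begin{proof}
Suppose first that $R$ is a node. Let agent $k$ have the valuation $y$, play truthfully unless $R$ is reached, and play as $z$ from then on. If $v_{-k}\notin R_{-k}$, nothing changes. Otherwise the outcome is that of $(z,v_{-k})$, and her bundle is unchanged. Her payment rises by at most $\ep$, since otherwise $z$ would gain more than $\ep$ by imitating $y$. By Lemma~\ref{lem:vickrey}, the damage is at least $c-2\eta$.

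If $R$ is not a node, then it lies inside a round with several movers, so $k$ has at most $r$ cells in that round. They cut $[y,z]$ into at most $r$ intervals. As $M_j$ is continuous, one interval contains points $y',z'$, in this order, with $M_j(y',w_{-k})-M_j(z',w_{-k})\ge c/r-\eta$. Let $R'$ be the node that follows the round and contains $(y',w_{-k})$. Then $R'\subseteq R$, so $[y',z']$ is safe at $R'$. Now apply the first case.
\end{proof}

\subsection{A safe segment for at least three agents and two items}

Let $\delta=\delta_0$, so that $\delta\le\eta=1/(400nr)$. We find a safe segment with harm at least $1/(11n)$. Lemma~\ref{lem:safe} then gives damage at least $1/(11nr)-3\eta\ge1/(12nr)$.

\medskip\noindent\textbf{Step 1:} Definitions.

Split $S$ into two non-empty bundles $X_1,X_2$, and let $X_k=\emptyset$ for $k\ge3$. Define a profile $v$ by
\[ v_k(X_k)=|X_k|,\qquad v_k(T)=|T|-1\quad\text{for every non-empty }T\ne X_k . \]
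These valuations belong to $\Vall$. The \emph{deficit} of a valuation $w_k$ on $T$ is $d(w_k,T)=|T|-w_k(T)\ge0$. The \emph{loss} of an allocation is $K$ minus its welfare. It equals the number of unsold items plus the sum of the deficits.

At $v$, the allocation $X$ has loss $0$ and every other allocation has loss at least $1$. Hence the auction chooses $X$ at $v$. Since $v_3(S)=K-1$,
\[ W(v_{-j})=K-1\quad\text{and}\quad M_j(v)=1\qquad\text{for }j=1,2 . \]

Let $\lambda=1/(4n)$ and $s=1/(10n)$. Call $w_k$ \emph{strong} if $d(w_k,X_k)\le s$; for $k\ge3$ this always holds. Call $w_k$ \emph{focused} if it is strong and $d(w_k,T)\ge\lambda$ for every non-empty $T\ne X_k$. The focused valuations form a convex set that contains $v_k$. If $w_k$ is strong, then
\[ \widehat w_k:=\lambda v_k+(1-\lambda)w_k \]
is focused, and $\widehat w_k\ge w_k-\lambda$.

Call $j\in\{1,2\}$ \emph{secure} at a stage $R$ if $W(w_{-j})\le K-\frac12$ for all $w_{-j}\in R_{-j}$. Agents $k\ge3$ are always secure.

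\medskip\noindent\textbf{Step 2:} If $k$ is secure at $R$ and all valuations in the sets $R_i$, $i\ne k$, are strong, then every segment of focused valuations in $R_k$ is safe.

At each profile in question $X$ has loss at most $2s$. The chosen allocation therefore has loss at most $2s+\delta<\lambda$. Giving $k$ a non-empty bundle other than $X_k$ causes a loss of at least $\lambda$. If $k\in\{1,2\}$, giving her nothing causes a loss of at least $\frac12$. So $k$ gets $X_k$.

\medskip\noindent\textbf{Step 3:} At the last stage $Z$ on the path of $v$, all agents are secure and all valuations are strong.

The outcome is constant on $Z$. Let $j\in\{1,2\}$, and let $w\in Z$ satisfy $w_j=v_j$. Then $u_j(w)=u_j(v)$, so $M_j(w)\ge1-2\eta$ by Lemma~\ref{lem:vickrey}. As $W(w)\le K$, we get $W(w_{-j})\le K-1+2\eta$. Thus $j$ is secure.

Now take $w=(w_1,v_{-1})$ with $w_1\in Z_1$. Agent $3$ ensures that $W(w_{-2})\ge K-1$, so $W(w)\ge K-2\eta$. The auction chooses $X$ at $w$. Hence $d(w_1,X_1)\le2\eta+\delta\le s$. The argument for agent $2$ is symmetric.

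\medskip
The root contains the zero valuation, which is not strong for agents $1$ and $2$. Let $R$ be the last stage on the path of $v$ with a valuation that is not strong, and let $R'$ be the next stage. By symmetry, assume that this valuation belongs to agent $1$. Then $R_{-1}=R'_{-1}$.

\medskip\noindent\textbf{Step 4:} The case where agent $1$ is secure at $R'$.

She is then secure at $R$. By convexity, some $w_1\in R_1$ has $d(w_1,X_1)=s$. By Step~2, $[v_1,\widehat w_1]$ is safe at $R$. At $(\widehat w_1,v_{-1})$, an allocation has loss at least $(1-\lambda)s$ if it gives agent $1$ the bundle $X_1$, at least $\lambda$ if it gives her another non-empty bundle, and at least $1$ if it gives her nothing. The maximal welfare without agent $2$ is still at least $K-1$. Therefore $M_2(\widehat w_1,v_{-1})\le1-(1-\lambda)s$. The harm is at least $(1-\lambda)s\ge11/(120n)>1/(11n)$.

\medskip\noindent\textbf{Step 5:} The case where agent $1$ is not secure at $R'$.

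Let $Q$ be the last stage on the path of $v$ at which some agent $j$ is not secure, and let $Q'$ be the next stage. Since $Q\subseteq R'$, all valuations in $Q$ are strong. The two stages differ in one coordinate $i$, and $i\ne j$ because $j$ becomes secure.

Choose $w_{-j}\in Q_{-j}$ with $W(w_{-j})>K-\frac12$. Pass from $v_{-j}$ to $w_{-j}$ one coordinate at a time, with $i$ last, and keep agent $j$ at $v_j$. The change of some agent $k$ raises the maximal welfare without $j$ by more than $1/(2n)$. At that step the valuations of the agents other than $k$ lie in $Q'_{-k}$.

Consider the stage $Q$ if $k=i$, and the stage $Q'$ otherwise. In both cases its $k$th coordinate contains $v_k$ and $w_k$, and its other coordinates are $Q'_{-k}$. So $k$ is secure there, and $[v_k,\widehat w_k]$ is safe by Step~2.

Since $\widehat w_k\ge w_k-\lambda$, replacing $v_k$ by $\widehat w_k$ at that step raises the maximal welfare without $j$ by more than $1/(2n)-\lambda=1/(4n)$. The maximal welfare with $j$ stays in $[K-s,K]$. The harm is therefore at least $1/(4n)-s>1/(11n)$. \qed

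\subsection{Demand reports}

Suppose that all bids are demand reports. Each cell is then cut out of $\Vall$ by weak or strict inequalities on differences $w_k(T)-w_k(T')$. Such inequalities are preserved by adding a constant and by taking pointwise maxima. In Steps~4 and~5 we may therefore replace $\widehat w_k$ by
\[ z=\max\{\widehat w_k,\ v_k-d(\widehat w_k,X_k)\}. \]
This valuation lies in the same cell, is focused, is at least $\widehat w_k$, and agrees with $\widehat w_k$ on $X_k$. Both estimates of the harm remain valid.

Along $[v_k,z]$, the value of $X_k$ falls at least as much as that of any other bundle. By the argument in Step~2, agent $k$ gets $X_k$ in every efficient allocation. So the maximal welfare falls at least as much as the maximal welfare without any one rival, and no rival's Vickrey payoff rises. The resulting deviation never raises a rival's payoff by more than $2\eta$.

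\section{Proof of Theorem~\ref{thm:ascending}}\label{app:ascending}

Truncating $w_k$ by $\pi$ lowers $W(w)$ by $\min\{\pi,M_k(w)\}$, and lowers $W(w_{-j})$ by $\min\{\pi,M_k(w_{-j})\}$. By \eqref{eq:subs}, $M_k(w)\le M_k(w_{-j})$. Hence
\begin{equation}\label{eq:mono}
\text{truncating the valuations of the rivals of $j$ does not lower $M_j$.}
\end{equation}
For $0\le t\le v_i(S)$, let $v_i^t=(v_i-v_i(S)+t)_+$. This is the truncation of $v_i$ whose largest value is $t$.

\medskip\noindent\textbf{Step 1:} The auction.

Let $h=\ep/(n+1)$. Each agent starts active, with level $t_i=0$ and bid $b_i=0$. As long as some active agent has $M_j(b)=0$, the first such agent is asked to raise. If $v_j(S)\ge t_j+h$, her level rises by $h$ and she announces the bid $v_j^{t_j}$ for the new level. Otherwise she quits, and her bid is replaced by $0$. At the end, the auction chooses an allocation $X$ to the active agents that maximizes the sum of the bids. Each agent pays $b_i(X_i)$.

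Announcing a bid $\beta$ at level $t$ says that $v_j(T)-v_j(S)=\beta(T)-t$ when $\beta(T)>0$, and that $v_j(T)-v_j(S)\le-t$ otherwise. Quitting is a linear condition too, so the cells are convex. Levels never exceed $K$, so all plays are finite. Every agent is asked at least once.

An agent who is active at the end has $M_i(b)>0$, and hence $b_i(X_i)>0$. Her payoff is $v_i(S)-t_i\ge0$. An agent who quits gets $0$. Thus the auction is IR. If a truthful agent $j$ has level $t$ just before she is last asked, then
\begin{equation}\label{eq:last}
\text{her payoff is at least } v_j(S)-t-h .
\end{equation}

\medskip\noindent\textbf{Step 2:} $u_j(v)\ge M_j(v)-h$.

When $j$ is last asked, $M_j(v_j^t,b_{-j})=0$. By \eqref{eq:mono}, $M_j(v_j^t,v_{-j})=0$, which means that $M_j(v)\le v_j(S)-t$. Now use \eqref{eq:last}.

\medskip\noindent\textbf{Step 3:} Efficiency and payments.

Let $b$ be the final bids, and obtain $\bar b$ from $b$ by restoring the bid that each quitter held just before quitting. Delete these bids from $\bar b$ in the order in which the agents quit. By \eqref{eq:mono}, each has Vickrey payoff $0$ when it is deleted. Hence $W(\bar b)=W(b)$.

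We have $v_k\le\bar b_k+u_k(v)+h$ pointwise for every $k$, and $\sum_kv_k(X_k)=W(b)+\sum_ku_k(v)$. It follows that
\[ W(v)\le\sum_kv_k(X_k)+nh,\qquad W(v_{-i})\le\sum_kv_k(X_k)-u_i(v)+nh . \]
The first inequality gives $\ep$-efficiency. The second gives $u_i(v)\le M_i(v)+nh$. It also says that $i$ pays at least $W(v_{-i})-\sum_{k\ne i}v_k(X_k)-nh$.

\medskip\noindent\textbf{Step 4:} Deviations.

The last bound does not involve $v_i$, so it holds under every strategy $\sigma$ of $i$. Let $\Lambda(\sigma;v)\ge0$ be $W(v)$ minus the welfare under $\sigma$. With Step~2 we get
\[ u_i(\sigma;v)\le M_i(v)-\Lambda(\sigma;v)+nh\le u_i(v)-\Lambda(\sigma;v)+\ep . \]
So the auction is $\ep$-IC, and $\Lambda(\sigma;v)\le\text{risk}+\ep$ for every $v_{-i}$.

Fix $v_{-i}$ and $j\ne i$. Let $t$ be the level of $j$ just before she is last asked under $\sigma$, and let $w=(v_j^t,v_{-j})$. The play at $w$ is the same up to that question, at which $j$ now quits. Therefore, by \eqref{eq:last} and Step~3,
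\begin{align*}
\Lambda(\sigma;w)\ge M_j(w)&\ge M_j(v)-(v_j(S)-t)\\
&\ge M_j(v)-u_j(\sigma;v)-h\ \ge\ u_j(v)-u_j(\sigma;v)-\ep .
\end{align*}
Hence the damage is at most the risk plus $2\ep$, and the auction is $(\ep,3\ep)$-spite-free. \qed

\section{Proof of Theorem~\ref{thm:homogeneous}}\label{app:homogeneous}

\subsection{Proof of Part 1}

\noindent\textbf{Step 1:} The auction.

Let $h=\delta/(nK)$. Each agent starts with demand $K$ and a personal clock at $0$. The agents take turns in cyclic order. At turn $\tau=1,2,\dots$, the mover's clock is set to $\tau h$, and she announces how many of her marginal values are at least $\tau h$. Her demand is lowered to this number one unit at a time. The auction stops as soon as total demand equals $K$, and each agent gets her current demand. An agent \emph{clinches} her $\ell$th item when her rivals' total demand falls to $K-\ell$. She pays for it the price then on her own clock.

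The cells are convex and the tree is finite. Let $p$ be the last price. Every dropped unit has marginal value below $p$, and every retained unit has marginal value at least $p-nh$. So the auction is $\delta$-efficient.

\medskip\noindent\textbf{Step 2:} The auction is IR and $0$-IC.

Fix an agent and her rivals' valuations. Truthful rivals drop units in a fixed sequence, and her strategy affects only how long an initial part of it is carried out. Let $t_\ell$ be her clock at the point of this sequence where their demand falls to $K-\ell$. Then $t_1\le\dots\le t_K$, and under any strategy her $\ell$th item costs $t_\ell$.

If she is truthful, she wins an $\ell$th item exactly when her $\ell$th marginal value is at least $t_\ell$. So she gets the largest optimal quantity at these prices. This proves the claim, and shows that winning more items makes her strictly worse off.

\medskip\noindent\textbf{Step 3:} The auction is spite-free.

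Suppose that a strategy $\sigma$ of $i$ lowers the payoff of $j$ at $v$. Let $t_1,\dots,t_K$ be the prices that $j$ faces under truthful play. Agent $j$ never clinches an item at a loss. So there is an $\ell$ such that she wins an $\ell$th item under truthful play, but under $\sigma$ does not clinch it while her clock is at most $t_\ell$.

Obtain $w_j$ from $v_j$ by capping all marginal values at $t_\ell+h/2$, and consider the profile $(w_j,v_{-j})$. Under truthful play, $j$ still wins at least $\ell$ items. Under $\sigma$, she acts as before while her clock is at most $t_\ell$, and announces $0$ if it rises further. So she wins fewer than $\ell$ items.

Thus $\sigma$ causes a longer part of the sequence of $i$'s rivals to be carried out. Agent $i$ then wins more items than under truthful play, and is strictly worse off by Step~2. The risk of $\sigma$ is positive. \qed

\subsection{Proof of Part 2}

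\noindent\textbf{Step 1:} A profile.

Call a valuation $w$ \emph{concave at $q$} if
\[ \frac{w(q)-w(q-s)}{s}\ \ge\ \frac{w(q+t)-w(q)}{t}\qquad\text{for all }1\le s\le q,\ 1\le t\le K-q . \]
A valuation is submodular if and only if it is concave at every point. Let $q+1$ be the smallest point at which some valuation in some $V_i$ is not concave. After renaming the agents, let $g\in V_n$ be such a valuation. All valuations in the domain are concave at $0,\dots,q$, and $m:=K-q\ge2$.

Let $\kappa$ be the maximum of $(g(q+t)-g(q))/t$ over $1\le t\le m$, and let $\rho$ be the smallest maximizer. The line of slope $\kappa$ through $(q,g(q))$ lies weakly above $g$. It cannot touch $g$ at $q+1$, where $g$ is not concave. Hence $\rho\ge2$. Since marginal values lie in $[0,1]$, it also follows that $0<\kappa<1$.

For $x\in(\kappa,1)$ and $1\le t\le m$, put
\[ \varphi(w,t)=w(q+t)-w(q)-(t-1)x . \]
Fix $x$ so close to $\kappa$ that $\rho$ is the unique maximizer of $\varphi(g,\cdot)$ and
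\[ p:=\varphi(g,\rho)=\kappa-(\rho-1)(x-\kappa)>0 . \]
Then $p<\kappa<x$. As valuations are bounded, there is $\mu\in(0,1]$ such that $\rho$ maximizes $\varphi((1-\mu)g+\mu w,\cdot)$ for every valuation $w$. Let
\[ \Delta=\min\{p/2,\ \mu(\kappa-p)/3\}. \]

Call agents $1,\dots,m$ \emph{small}; note that $m\le K<n$. In the profile $v$, each small agent values any positive quantity at $x$, agent $n$ has the valuation $g$, and all others have the zero valuation. Let $X$ give one item to each small agent and $q$ items to agent $n$. For a small agent $j$, define
\[ \Pi_j(w_{-j})=W(w_{-j})-\sum_{k\ne j}w_k(X_k). \]
If all rivals of $j$ except agent $n$ are as in $v$, then $\Pi_j=\max_t\varphi(w_n,t)$. In particular $\Pi_j(v_{-j})=p$. For a box $B$, let
\[ D(B)=\sup\{|\Pi_j(w_{-j})-p| : j\text{ small},\ w\in B\}. \]

\medskip\noindent\textbf{Step 2:} Let $B\subseteq V$ be a convex box with $v\in B$ and $D(B)\le\Delta$. At every $w\in B$, the welfare of $X$ exceeds that of any other allocation by at least $\Delta$.

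Let $j\ne k$ be small agents, and change only the $k$th coordinate of $v$ to $w_k$. Give $q+\rho$ items to agent $n$, and one each to $m-\rho$ small agents other than $j$ and $k$. This shows that $\Pi_j\ge p+x-w_k(1)$ at that profile. Hence $w_k(1)\ge x-\Delta$ for every small $k$. An allocation that gives nothing to a small agent $j$ therefore falls short of $X$ at $w$ by at least
\[ w_j(1)-\Pi_j(w_{-j})\ge x-p-2\Delta\ge\Delta . \]

Any remaining allocation other than $X$ takes $s$ items from agent $n$, for some $1\le s\le q$, takes none from the others, and gives them at most $s$ additional items in total. We bound the gains and the loss separately.

Let $k\ne n$. Giving her the item of a small agent $j\ne k$ shows that
\[ w_k(X_k+1)-w_k(X_k)\le\Pi_j(w_{-j})\le p+\Delta . \]
If she gets two or more additional items, then $q\ge2\ge X_k+1$, so $w_k$ is concave at $X_k+1$. In either case she gains at most $p+\Delta$ per additional item.

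For agent $n$, the valuation $(1-\mu)g+\mu w_n$ lies in $B_n$. Substituting it for $g$ in $v$ changes $\Pi_j$ by $\mu\,(w_n(q+\rho)-w_n(q)-\rho\kappa)$, and this is at least $-\Delta$. Since $w_n$ is concave at $q$, she loses at least $s(\kappa-\Delta/\mu)$.

The total shortfall is at least $s(\kappa-p-\Delta-\Delta/\mu)\ge\Delta$.

\medskip\noindent\textbf{Step 3:} The two ends of the path of $v$.

Choose $\delta>0$ so that $\eta\le\Delta/(12nr)$. Then $\delta<\Delta$, and by Step~2 the auction chooses $X$ throughout every box of the kind considered there. In particular it chooses $X$ at $v$.

At the root, the zero profile gives $D(V)\ge p>\Delta$. On the last stage $Z$ of the path of $v$, the allocation is $X$ and the payments are constant. For $w\in Z$ and a small $j$, $\delta$-efficiency puts $M_j(w)$ within $\delta$ of $w_j(1)-\Pi_j(w_{-j})$. By Lemma~\ref{lem:vickrey}, $\Pi_j(w_{-j})$ is within $2\eta$ of the payment of $j$. Hence $D(Z)\le4\eta\le\Delta$.

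\medskip\noindent\textbf{Step 4:} A safe segment.

Let $R$ be the last stage on the path of $v$ with $D(R)>\Delta$. Let $R'$ be the next stage, and let $i$ be the coordinate in which they differ. For $z\in R_i$, put $B(z)=[v_i,z]\times R_{-i}$. The function $z\mapsto D(B(z))$ is continuous, because each $\Pi_j$ is Lipschitz. It is at most $\Delta$ at $z=v_i$, and exceeds $\Delta$ for some $z\in R_i$. So some $B=B(z)$ has $D(B)=\Delta$.

Choose a small agent $j$ and $w\in B$ with $|\Pi_j(w_{-j})-p|\ge\Delta/2$. Pass from $v$ to $w$ one coordinate at a time, with $i$ last. The change of some $k\ne j$ alters $\Pi_j$ by at least $\Delta/(2n)$.

If $k\ne i$, this change takes place inside $R'$, and $[v_k,w_k]$ is safe at $R'$ by Step~2. If $k=i$, the segment is safe at $R$, by Step~2 applied to $B$. In both cases $X$ is efficient along the change, so $M_j$ moves by the same amount as $\Pi_j$. Suitably oriented, the segment has harm at least $\Delta/(2n)$. Lemma~\ref{lem:safe} gives the result with $c=\Delta/(4nr)$. \qed

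\section{Proof of Theorem~\ref{thm:insider}}\label{app:insider}

For the first claim, sell $S$ as a single item by the auction of Appendix~\ref{app:homogeneous}. Welfare is at least $\max_iv_i-\delta\ge W(v)/K-\delta$. If a deviation hurts $j$, then $v_j>t_1$. The capped value $\min\{v_j,t_1+h/2\}$, at which the deviator loses, then also has a positive truthful payoff. So this auction is spite-free against insiders.

For the second claim, recall that in an IR and $0$-IC auction each agent faces a price that depends only on her rivals' values. She wins and pays this price if her value exceeds it, and has payoff $0$ otherwise.

\medskip\noindent\textbf{Step 1:} If the value of $i$ changes, and her payoff is positive before and after the change, then the payoff of every $j\ne i$ is unchanged.

Fix the values of all agents except $i$ and $j$. We prove the claim, together with the one in which $i$ and $j$ exchange roles, for profiles within each node $R$, by backward induction. Both claims hold at terminal nodes. If a third agent moves at $R$, they are inherited from a child.

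Suppose that $i$ moves; the case of $j$ is symmetric. The exchanged claim keeps the value of $i$ fixed, so it is inherited from the children. Assume that $x,x'\in R_i$ and $y\in R_j$ satisfy $u_i(x,y)>0$, $u_i(x',y)>0$ and $u_j(x,y)>u_j(x',y)$. In particular $u_j(x,y)>0$.

For each $y'\in R_j$ with $u_j(x,y')>0$, the exchanged claim gives $u_i(x,y')=u_i(x,y)>0$. So $i$ faces the same price at $y'$ as at $y$, and this price is below both $x$ and $x'$. An insider with value $x$ who plays as $x'$ from $R$ onward loses nothing at any such $y'$, and $R$ is not reached when $y'\notin R_j$. Yet she hurts $j$ at $y$, a contradiction.

\medskip\noindent\textbf{Step 2:} The bound.

Let $a_0=\alpha^2/(8K)$ and $0<\delta<\min\{\alpha^2/4,(\alpha K-1)a_0\}$. Suppose that welfare is always at least $\alpha W(v)-\delta$. Choose $a\in(a_0,2a_0)$ different from all payments in the tree. Give every local agent the value $a$ and the global agent the value $0$. Welfare exceeds $a$, so two local agents $j,k$ win, at prices below $a$.

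Raise the values of $j$ and $k$ to $1$, one at a time. By Step~1, their prices do not change.

Next raise the global value to $\alpha/2$. As long as $k$ has value $1$, welfare exceeds $\alpha/2$. So with either of her two values the global agent loses and pays nothing, whatever the value of $j$. Imitating $\alpha/2$ is thus riskless for a global insider with value $0$, and cannot raise the price of $j$. The same holds for $k$.

Finally, lower the values of $j$ and $k$ back to $a$, one at a time. By Step~1 both still win. The global agent loses, so welfare is at most $Ka<\alpha^2/4$. But $\alpha W(v)-\delta\ge\alpha^2/2-\delta>\alpha^2/4$, a contradiction. \qed

\end{document}
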